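# Coherence Lower Bounds for Indecomposable Matrices via the Signed Hypercube

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Given a matrix $A\in\mathbb R^{m\times n}$ of rank $r$, Çivril and Magdon-Ismail bound the number of columns their greedy reconstruction algorithm selects by a multiple of $\mu^2(A)$. The *coherence* $\mu(A)$ is the largest value of $1/\sigma_r(C)$ over all sets $C$ of $r$ independent normalized columns. We determine, up to a constant, how small it can be when $A$ is *indecomposable*, meaning that its columns cannot be split into two groups whose spans meet only in $0$. Every such matrix satisfies

$$\mu^2(A)>r/8,$$

and $(1/2+o(1))r$ is attainable. On indecomposable matrices, a guarantee proportional to $\mu^2(A)$ therefore saves at most a constant factor over selecting a whole basis. The proof rests on a sharp inequality: every indecomposable matrix with $n\ge2$ columns has $r$ independent columns $C$ with $\sigma_r(C)\le\|A\|_2/\sqrt n$. We obtain it by combining Crapo's *beta invariant* with Huang's *signed hypercube*. For the same matrices it gives the best possible lower bound, $\sqrt n$, on the condition measure $\bar\chi$ of linear programming.

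## 1. Introduction

The columns of a data matrix $A\in\mathbb R^{m\times n}$ are often redundant, and one would like to represent the matrix by a few of them. Çivril and Magdon-Ismail [1] do this by fitting columns greedily to a target matrix $B$, which for low-rank reconstruction consists of the scaled top $k$ left singular vectors of $A$. Extending an analysis of Natarajan [2], they show that their algorithm, Greedy, reaches Frobenius error $\epsilon$ with at most

$$\left\lceil 18\,\mathrm{Opt}(\epsilon/2)\,\mu^2(A)\ln\frac{\|B\|_F}{\epsilon}\right\rceil \tag{1}$$

columns. Here $\mathrm{Opt}(\epsilon/2)$ is the least number of columns that achieve error $\epsilon/2$. Their reconstruction theorem follows by inserting an existence bound for this number.

If $A$ has full column rank, $1/\mu(A)$ is the least singular value of the normalized matrix. The definition in [1] goes further. It disregards singular sub-matrices, so it stays finite when the columns are dependent, as they always are for $n>m$. Since Greedy never selects more than $r$ columns, the bound (1) is informative only if $\mu^2(A)$ is well below $r$. We ask which patterns of dependence allow this.

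### 1.1. Our Contributions

A *basis* of $A$ is an $m\times r$ column sub-matrix of rank $r$. We call $A$ *decomposable* if its columns can be split into two non-empty groups whose spans meet only in $0$, and *indecomposable* otherwise. The latter says that the column matroid is connected. Generic matrices with $n>r$ are indecomposable, and so are very sparse ones such as incidence matrices of 2-connected graphs. Input matrices are assumed throughout to have non-zero columns.

**Theorem 1.1.** *Every indecomposable matrix $A$ of rank $r$ satisfies $\mu^2(A)>r/8$. For every $r\ge3$ there is an indecomposable matrix of rank $r$ with $\mu^2(A)\le(1+\sqrt r)^2/2$.*

For an indecomposable matrix and $\epsilon\le\|B\|_F/2$, the quantity (1) thus exceeds $r$. Two ways of tightening the reconstruction theorem are proposed in [1]. The first is a better existence bound, which cannot help on these matrices, because (1) exceeds $r$ even if $\mathrm{Opt}(\epsilon/2)=1$. The second is a better analysis of Greedy. On indecomposable matrices (1) can be replaced by $8\mu^2(A)$, and for general targets this is optimal up to a constant, even when two columns represent $B$ exactly (Corollary 3.4).

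For an arbitrary matrix, the theorem says that all linear dependence is confined to blocks of rank less than $8\mu^2(A)$ (Corollary 3.3). It places no restriction on matrices of full column rank, whose blocks are single columns.

We derive Theorem 1.1 from a statement that needs no normalization and has an exact constant.

**Theorem 1.2.** *Every indecomposable matrix $A$ of rank $r$ with $n\ge2$ columns has a basis $C$ with*

$$\sigma_r(C)\le\frac{\|A\|_2}{\sqrt n}.$$

*For all $1\le r<n$ there is such a matrix in which every basis attains equality.*

In outline, indecomposability forces the ranks of the even column subsets and of the odd column subsets to have different sums [3]. Huang's operator [4] exchanges even and odd subsets, and a dimension count then yields a vector that lies in the span of some columns but is almost orthogonal to them. Theorem 1.1 needs one more step, since $\|A\|_2$ can be close to $\sqrt n$ for unit columns. We reduce this norm by projecting out columns in an order that preserves indecomposability.

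### 1.2. Comparison to Related Work

Later algorithms reconstruct a matrix from $O(k/\epsilon)$ columns with no coherence assumption [5, 6]. For greedy selection, Altschuler et al. [7] replace $\mu(A)$ by the conditioning of an optimal subset, with a guarantee on the captured mass rather than the relative error. In sparse regression, Axiotis and Sviridenko [8] obtain a sparsity bound linear in the restricted condition number. Lin, Mirrokni and Woodruff [9] rule out smaller exponents under a small-set expansion hypothesis. These works study how the number of columns depends on a condition number. Our question is which values $\mu(A)$ can take.

One lower bound is elementary. If $L$ columns form a minimal dependent set, omitting the one with the smallest coefficient shows that $\mu^2(A)\ge L-1$. This handles generic matrices, but indecomposable matrices of unbounded rank can have $L=4$ throughout (Section 4). We know of no earlier lower bound on $\mu(A)$ that grows with $r$ under indecomposability alone.

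The closest parameter in optimization is $\bar\chi(A)=\max_C\|C^+A\|_2$, the maximum being over bases. It governs layered least squares interior point methods, as does its infimum over column scalings [10, 11]. Dadush et al. [12] show that a real matrix with non-collinear columns has $n=O(r^4\kappa)$, where $\kappa\le\bar\chi$ is the circuit imbalance. This gives information only for $n\gg r^4$. Lemos and Oxley [13] show that a connected matroid with $n\ge2$ elements, largest circuit size $L$ and largest cocircuit size $L^*$ has $n\le LL^*/2$. The elementary argument above gives $L,L^*\le\bar\chi^2$, so their theorem implies $\bar\chi\ge(2n)^{1/4}$. Corollary 2.5 replaces this by the exact bound $\sqrt n$.

Goreinov, Tyrtyshnikov and Zamarashkin [14] conjectured that the *best* basis of a matrix with orthonormal rows has $\sigma_r\ge1/\sqrt n$. Theorem 1.2 proves the opposite inequality, with the same constant, for the *worst* basis of an indecomposable one. Our equality examples are of the series-parallel type studied in connection with that conjecture [14, 15].

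The tools we use are known. The operator of Section 2 is Huang's [4], in the weighted form suggested by its exterior and Clifford algebra descriptions [16, 17]. The potential of Section 3 adapts the barrier method of [18], and its averaging step is that of adaptive sampling [19].

### 1.3. Notation and Preliminaries

The columns of $A$ are $a_1,\dots,a_n$, its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathbf A$ is $A$ with normalized columns. For $S\subseteq[n]$, the columns indexed by $S$ form the matrix $A_S$ and span the space $V_S$. We set

$$\sigma_*(A)=\min_{C\text{ a basis of }A}\sigma_r(C),\qquad\text{so that}\qquad\mu(A)=1/\sigma_*(\mathbf A).$$

The *deletion* $A\setminus j$ removes column $j$. The *contraction* $A/j$ removes column $j$ and projects the other columns onto $a_j^\perp$, without renormalizing. In an indecomposable matrix with at least two columns, each column is non-zero and lies in the span of the others. We use two classical results on connected matroids.

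**Theorem 1.3 (Crapo [3]).** *If $A$ is indecomposable and $n\ge2$, then $(-1)^r\sum_{S\subseteq[n]}(-1)^{|S|}\dim V_S>0$.*

**Theorem 1.4 (Tutte [20]).** *If $A$ is indecomposable and $n\ge2$, then for every $j$ at least one of $A\setminus j$ and $A/j$ is indecomposable.*

We also recall a standard test. Fix a basis $C$ and form a hypergraph whose vertices are the columns of $C$. Each other column of $A$ contributes one edge, namely the support of its expansion in $C$. Then *$A$ is indecomposable if and only if this hypergraph is connected*. Indeed, a disconnection of the hypergraph splits the columns as required. Conversely, given such a split, counting dimensions shows that the columns of $C$ on each side span that side, so no edge crosses.

In general, the components of the hypergraph partition the columns into indecomposable *blocks*, whose spans form a direct sum.

## 2. Ill-Conditioned Bases

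We prove a generalization of Theorem 1.2 in which the columns carry weights.

**Theorem 2.1.** *Let $A$ be indecomposable with $n\ge2$, and let $p_1,\dots,p_n\ge0$ sum to $1$. Then*

$$\sigma_*^2(A)\le\Big\|\sum_{j=1}^np_ja_ja_j^T\Big\|_2 .$$

### 2.1. The Operator

Let $\mathcal H$ be the space of functions $f$ from the subsets of $[n]$ to $\mathbb R^m$, with $\|f\|^2=\sum_S\|f(S)\|_2^2$. Writing $\triangle$ for symmetric difference, define

$$s_j(S)=(-1)^{|\{i\in S\,:\,i<j\}|},\qquad(\Gamma_jf)(S)=s_j(S)\,f(S\triangle\{j\}),\qquad D=\sum_{j=1}^n\sqrt{p_j}\,\Gamma_j .$$

**Lemma 2.2.** *$D$ is symmetric and $D^2=I$. In particular, $D$ preserves norms.*

*Proof.* Since $s_j(S\triangle\{j\})=s_j(S)$, each $\Gamma_j$ is symmetric and $\Gamma_j^2=I$. For $i<j$ we have $s_j(S\triangle\{i\})=-s_j(S)$ and $s_i(S\triangle\{j\})=s_i(S)$, so $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$. The cross terms of $D^2$ cancel, leaving $\sum_jp_jI=I$. ■

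### 2.2. Analysis

We need two further lemmas. The first records how $\sigma_*$ behaves on subsets and contractions.

**Lemma 2.3.** *(a) For every $S$ and every $y\in V_S$, $\|A_S^Ty\|_2\ge\sigma_*(A)\|y\|_2$.*

*(b) If $A'\neq0$ is obtained from $A$ by deleting columns and contracting non-zero columns, then $\sigma_*(A')\ge\sigma_*(A)$.*

*Proof.* Any independent set $J$ of columns extends to a basis. Hence

$$\|A_Jx\|_2\ge\sigma_*(A)\|x\|_2\quad\text{for all }x. \tag{2}$$

For (a), take an independent $J\subseteq S$ with $V_J=V_S$. As $y$ lies in the range of $A_J$, inequality (2) gives $\|A_S^Ty\|_2\ge\|A_J^Ty\|_2\ge\sigma_*(A)\|y\|_2$.

For (b), the case of a deletion is (2). If $J$ is independent in $A/j$, then $J\cup\{j\}$ is independent in $A$, and

$$\|(A/j)_Jx\|_2=\min_\xi\|A_Jx+\xi a_j\|_2\ge\sigma_*(A)\|x\|_2 .\qquad■$$

The next lemma is the only place in this section where indecomposability is needed.

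**Lemma 2.4.** *If $A$ is indecomposable and $n\ge2$, there is a non-zero $f\in\mathcal H$ such that $f(S)\in V_S$ and $(Df)(S)\perp V_S$ for every $S$.*

*Proof.* By Theorem 1.3, the families of even and odd subsets can be named $\mathcal P$ and $\mathcal Q$, in some order, so that

$$\sum_{S\in\mathcal P}\dim V_S>\sum_{T\in\mathcal Q}\dim V_T .$$

Consider the functions $f$ that vanish on $\mathcal Q$ and have $f(S)\in V_S$ on $\mathcal P$. They form a space whose dimension is the left side. Requiring $(Df)(T)\perp V_T$ for all $T\in\mathcal Q$ imposes as many homogeneous linear equations as the right side. A non-zero solution therefore exists. Each $\Gamma_j$ changes parity, so $Df$ vanishes on $\mathcal P$ and the orthogonality holds there too. ■

**Proof of Theorem 2.1:** Take $f$ from Lemma 2.4 and put $g=Df$. By Lemma 2.2, $f=Dg$ and $\|g\|=\|f\|$. For $j\in S$,

$$a_j^Tf(S)=\sum_{i=1}^n\sqrt{p_i}\,s_i(S)\,a_j^Tg(S\triangle\{i\}).$$

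If $i\ne j$, the set $S\triangle\{i\}$ contains $j$, so $g(S\triangle\{i\})\perp a_j$. Only the term $i=j$ remains:

$$\big(a_j^Tf(S)\big)^2=p_j\big(a_j^Tg(S\setminus\{j\})\big)^2 . \tag{3}$$

Apply Lemma 2.3(a) to each $f(S)$, and then use (3) with $T=S\setminus\{j\}$:

$$
\begin{aligned}
\sigma_*^2(A)\|f\|^2&\le\sum_S\sum_{j\in S}\big(a_j^Tf(S)\big)^2\\
&=\sum_T\sum_{j\notin T}p_j\big(a_j^Tg(T)\big)^2\\
&\le\Big\|\sum_jp_ja_ja_j^T\Big\|_2\,\|g\|^2 .
\end{aligned}
$$

Dividing by $\|f\|^2=\|g\|^2>0$ completes the proof. ■

**Proof of Theorem 1.2:** Take $p_j=1/n$ in Theorem 2.1. The equality cases are given in Proposition 4.1. ■

**Corollary 2.5.** *Let $A$ be indecomposable with $n\ge2$.*

*(a) $\bar\chi(A)\ge\sqrt n$, and the same holds after any non-zero scaling of the columns. For all $1\le r<n$, some such matrix attains equality.*

*(b) If the normalized columns form a tight frame for their span, then $\mu^2(A)\ge r$. The regular simplex attains equality.*

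*Proof.* Let $A=U\Sigma V^T$ be the thin SVD, with $V\in\mathbb R^{n\times r}$. The matrix $W=V^T$ has orthonormal rows and the same column dependencies as $A$. For a basis indexed by $J$ we have $A_J^+A=W_J^{-1}W$, whose norm is $1/\sigma_r(W_J)$. Thus $\bar\chi(A)=1/\sigma_*(W)\ge\sqrt n$. Scaling columns preserves indecomposability, which proves the bound in (a).

In (b), $\|\mathbf A\|_2^2=n/r$, and we apply Theorem 1.2 to $\mathbf A$. Both equality statements follow from Proposition 4.1. ■

For example, let $G$ be a 2-connected loopless graph with $n$ edges and arbitrary positive weights. Applied to the weighted incidence matrix, part (a) gives a spanning tree $T$ for which the Laplacians satisfy $\lambda_{\max}(L_T^+L_G)\ge n$.

## 3. Coherence and Greedy Reconstruction

We now remove the tight frame assumption. For a matrix $X$ and $\theta\ge0$, define

$$\Phi_\theta(X)=\sum_i\frac{\sigma_i^2(X)}{1-\theta\sigma_i^2(X)}$$

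if $\theta\|X\|_2^2<1$, and $\Phi_\theta(X)=\infty$ otherwise. Deleting a column does not increase any singular value, so it does not increase $\Phi_\theta$.

The following procedure takes an indecomposable matrix of rank $r\ge2$ and an integer $1\le t\le r-1$. Throughout, $N=2r-1$.

---

**Algorithm 1** Reducing the spectral norm of an indecomposable matrix

1. $X\leftarrow$ an indecomposable column sub-matrix of $\mathbf A$ of rank $r$ with at most $N$ columns
2. **for** $l=1,\dots,t$ **do**
3. &emsp;**while** $X\setminus j$ is indecomposable for some $j$ **do** $X\leftarrow X\setminus j$
4. &emsp;choose $j$ minimizing $\Phi_{l/N}(X/j)$ and set $X\leftarrow X/j$
5. **end for**
6. **return** $X$

---

After line 3, Tutte's theorem allows *any* column to be contracted, so line 4 is free to choose by the potential alone. We first show that a good choice exists.

**Lemma 3.1.** *Let $X$ have non-zero columns and rank at least $2$, and suppose $\Phi_\theta(X)\le N$. Then $\Phi_{\theta+1/N}(X/j)\le N$ for some $j$.*

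*Proof.* Put $\eta=\theta+1/N$. The sum $\Phi_\theta(X)$ has at least two positive terms, so $\sigma_1^2/(1-\theta\sigma_1^2)<N$. This is equivalent to $\eta\sigma_1^2<1$. We may therefore define

$$K=X^TX,\qquad R=(I-\eta K)^{-1},\qquad M=KR=\frac{R-I}{\eta}=K+\eta KRK .$$

Then $\operatorname{tr}M=\Phi_\eta(X)$ and $M_{jj}\ge K_{jj}>0$.

If a zero column is kept in position $j$, the Gram matrix of $X/j$ is $K'=K-Ke_je_j^TK/K_{jj}\preceq K$. The Sherman–Morrison formula gives

$$(I-\eta K')^{-1}=R-\eta\,\frac{RKe_je_j^TKR}{K_{jj}+\eta\,e_j^TKRKe_j}=R-\eta\,\frac{Me_je_j^TM}{M_{jj}} .$$

Subtracting $I$, dividing by $\eta$ and taking traces, we get

$$\Phi_\eta(X/j)=\operatorname{tr}M-\frac{(M^2)_{jj}}{M_{jj}} .$$

Averaging with weights $M_{jj}/\operatorname{tr}M$ shows that for some $j$,

$$\Phi_\eta(X/j)\le\operatorname{tr}M-\frac{\operatorname{tr}(M^2)}{\operatorname{tr}M}. \tag{4}$$

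The non-zero eigenvalues $x_i=\sigma_i^2/(1-\eta\sigma_i^2)$ of $M$ satisfy $x_i/(1+x_i/N)=\sigma_i^2/(1-\theta\sigma_i^2)$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}M)^2\le\sum_i\frac{x_i}{1+x_i/N}\cdot\sum_ix_i\Big(1+\frac{x_i}N\Big)\le N\operatorname{tr}M+\operatorname{tr}(M^2).$$

Hence the right side of (4) is at most $N$. ■

**Lemma 3.2.** *Algorithm 1 returns an indecomposable matrix $X$ of rank $r-t$ that has at least $r-t+1$ columns and satisfies $\|X\|_2^2\le N/(t+1)$.*

*Proof.* A connected hypergraph on $r$ vertices is already connected by at most $r-1$ of its edges. By the test in Section 1.3, a basis together with at most $r-1$ further columns can be used in line 1. These are unit columns, so initially $\Phi_0(X)=\|X\|_F^2\le N$.

We claim that after $l$ iterations $X$ is indecomposable, has rank $r-l$ and at least two columns, and satisfies $\Phi_{l/N}(X)\le N$. This holds for $l=0$. Assume it holds for $l-1$, where $l\le t$, so that the rank is at least $2$.

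Each deletion in line 3 removes a column spanned by the others. It preserves the rank and does not increase the potential. When line 3 ends, $X$ is indecomposable of rank at least $2$, so it has at least three columns, and no $X\setminus j$ is indecomposable. By Theorem 1.4, every $X/j$ is indecomposable. The contraction in line 4 lowers the rank by one, and Lemma 3.1 bounds the new potential. This proves the claim.

At the end every column is spanned by the others, so there are at least $r-t+1$ columns. Finally, $\sigma_1^2/(1-t\sigma_1^2/N)\le N$ rearranges to $\sigma_1^2\le N/(t+1)$. ■

**Proof of Theorem 1.1:** If $r=1$, then $\mu(A)=1$. Otherwise run Algorithm 1 with $t=\lfloor r/2\rfloor$. By Lemma 2.3(b), Theorem 1.2 and Lemma 3.2,

$$\frac1{\mu^2(A)}=\sigma_*^2(\mathbf A)\le\sigma_*^2(X)\le\frac{2r-1}{(t+1)(r-t+1)}\le\frac{4(2r-1)}{(r+1)(r+3)}<\frac8r .$$

The example is given in Proposition 4.2. ■

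We turn to the consequences for the generalized sparse approximation problem of [1]. It asks for the fewest columns $C$ of $A$ with $\|B-CC^+B\|_F\le\epsilon$.

**Corollary 3.3.** *Every block of a matrix $A$ has rank less than $8\mu^2(A)$. Consequently, for matrices whose coherence is bounded by a fixed constant, the problem with $\epsilon=0$ can be solved optimally in polynomial time.*

*Proof.* By Lemma 2.3(b), the coherence of a block is at most $\mu(A)$, so Theorem 1.1 gives the first claim.

If the problem is feasible, $B$ is uniquely a sum of matrices $B_i$ with columns in the span of the $i$th block. A set of columns spans $B$ exactly when, for each $i$, its part in block $i$ spans $B_i$. It suffices to try all subsets of fewer than $8\mu^2(A)$ columns in each block separately. ■

**Corollary 3.4.** *If $A$ is indecomposable, Greedy selects fewer than $8\mu^2(A)$ columns, whatever $B$ and $\epsilon$ are. Conversely, there are indecomposable matrices of arbitrarily large coherence, and unit vectors $B$ with $\mathrm{Opt}(0)\le2$, for which Greedy selects more than $\mu^2(A)/72$ columns whenever $\epsilon\le2/5$.*

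*Proof.* The selected columns are independent, so there are at most $r<8\mu^2(A)$ of them. The converse is Proposition 4.3, whose matrices have unbounded coherence by Theorem 1.1. ■

## 4. Extremal Examples

We use three families of matrices.

- *Cycle.* Let $1\le r<n$, and write $n=n_0+\dots+n_r$ with positive integers $n_i$. Put $h_i=\sqrt{(1-n_i/n)/r}$, so that $h\in\mathbb R^{r+1}$ is a unit vector. Let $w_0,\dots,w_r$ be the columns of an $r\times(r+1)$ matrix with orthonormal rows and kernel spanned by $h$. The matrix $A$ has $n_i$ copies of $w_i/\sqrt{n_i}$ for each $i$.

- *Book.* Let $r\ge3$ and let $e_0,\dots,e_{r-1}$ be orthonormal. Choose $s,c>0$ with $s^2=1/(1+\sqrt r)$ and $c^2=1-s^2$. The columns are the unit vectors $se_0\pm ce_j$ for $1\le j\le r-1$.

- *Hidden Pair.* Let $q\ge4$ be even, put $\delta=q^{-1/2}$, and let $u,e_0,\dots,e_q$ be orthonormal. The target is $B=e_0$, and the columns are
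$$d_j=e_j+2\delta e_0\ \ (1\le j\le q),\qquad a_\pm=\delta e_0\pm u,\qquad z=u+\delta\sum_{j=1}^q(-1)^je_j .$$
Hiding a good pair behind many decoys is a known device [7, 21]. The column $z$ is added to make the matrix indecomposable while keeping $\mu^2=O(q)$.

**Proposition 4.1.** *Cycle is indecomposable and has orthonormal rows, and each of its bases has $\sigma_r=1/\sqrt n$. For $n=r+1$ its columns form a regular simplex, with $\mu^2=r$.*

*Proof.* We have $AA^T=\sum_iw_iw_i^T=I$. No entry of $h$ vanishes, so a basis consists of one copy from each of $r$ of the $r+1$ classes. A column of the omitted class has full support in this basis, so $A$ is indecomposable.

Let $g$ be $h$ with the omitted entry removed, and let $\Lambda=\operatorname{diag}(n_i)$ over the remaining classes. The Gram matrix of the $w_i$ is $I-hh^T$, so the basis $C$ satisfies

$$C^TC-\tfrac1nI=\Lambda^{-1/2}(\Delta-gg^T)\Lambda^{-1/2},\qquad\Delta=I-\tfrac1n\Lambda=r\operatorname{diag}(g_i^2).$$

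Since $g^T\Delta^{-1}g=1$, the matrix $\Delta-gg^T$ is positive semidefinite and singular. Hence $\sigma_r^2(C)=1/n$.

For $n=r+1$, all entries of $h$ are equal and the columns have squared norm $r/(r+1)$. Normalizing them gives $\mu^2=r$. ■

**Proposition 4.2.** *Book is indecomposable of rank $r$, and $\mu^2\le(1+\sqrt r)^2/2$.*

*Proof.* A basis must meet each of the $r-1$ pairs, so it contains one whole pair and one column of every other pair. By symmetry, we may take $C$ to consist of $se_0\pm ce_1$ and of $se_0+ce_j$ for $j\ge2$. The relations

$$se_0-ce_j=(se_0+ce_1)+(se_0-ce_1)-(se_0+ce_j)$$

show that the hypergraph of $C$ is connected.

For $y=\sum_jy_je_j$, put $\zeta_0=\sqrt2\,sy_0$, $\zeta_1=\sqrt2\,cy_1$ and $\zeta_j=sy_0+cy_j$ for $j\ge2$. Then $\|C^Ty\|_2=\|\zeta\|_2$. Solving for $y$ gives $y=\zeta_0v+w$, where

$$v=\frac{e_0}{\sqrt2\,s}-\frac1{\sqrt2\,c}\sum_{j\ge2}e_j,\qquad\|w\|_2^2\le\frac1{c^2}\sum_{j\ge1}\zeta_j^2 .$$

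By the triangle and Cauchy–Schwarz inequalities,

$$\frac{\|y\|_2^2}{\|C^Ty\|_2^2}\le\|v\|_2^2+\frac1{c^2}=\frac1{2s^2}+\frac r{2c^2}=\frac{(1+\sqrt r)^2}2 .\qquad■$$

Thus the tight frame assumption in Corollary 2.5(b) cannot be dropped. Also, every minimal dependent set of Book is a union of two pairs, so the elementary bound of Section 1.2 gives only $\mu^2\ge3$ here.

**Proposition 4.3.** *Hidden Pair is indecomposable of rank $q+2$, with $\mu^2<72q$ and $\mathrm{Opt}(0)\le2$. For $\epsilon\le2/5$, Greedy selects more than $q$ columns if ties are broken by the lowest index. After an arbitrarily small perturbation, this holds for every tie-breaking rule.*

*Proof.* The columns other than $z$ form a basis, and $e_0=(a_++a_-)/(2\delta)$. Up to scale, the only dependency is

$$z-\tfrac12a_++\tfrac12a_--\delta\sum_j(-1)^jd_j=0 .$$

Its coefficient vector $h$ has full support, so the matrix is indecomposable. Moreover $\|h\|_2^2=5/2$.

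Let $y=y_uu+\sum_{j\ge0}y_je_j$ be a unit vector. Its coefficient vector $x$ in the basis omitting $z$ has entries

$$x_{d_j}=y_j,\qquad x_{a_\pm}=\frac{y_0}{2\delta}-\sum_{j\ge1}y_j\pm\frac{y_u}2,\qquad x_z=0 .$$

By Cauchy–Schwarz, $x_{a_\pm}^2\le q/4+q+1/4\le3q/2$. Hence $\|x\|_2^2\le4q$, and $x_i^2/h_i^2\le6q$ for every column $i$. In the basis omitting column $i$, the coefficient vector of $y$ is $x-(x_i/h_i)h$, whose norm is at most $2\sqrt q+\sqrt{15q}<6\sqrt q$. All columns have squared norm at most $2$, so $\mu^2<72q$.

Suppose Greedy has selected $d_1,\dots,d_t$, where $0\le t\le q$. The residual of $B$ is a multiple of $v=e_0-2\delta\sum_{1\le j\le t}e_j$. Its squared norm is $1/(1+4t/q)\ge1/5>\epsilon^2$, so the algorithm continues.

The next column $a$ maximizes $(v^Ta)^2$ divided by the squared distance from $a$ to the selected span. This ratio is at least $2\delta^2$ for each remaining $d_j$. Because of their component along $u$, the columns $a_\pm$ and $z$ are at distance at least $1$ from the span. The ratio is therefore at most $\delta^2$ for $a_\pm$, and at most $4\delta^4\le\delta^2$ for $z$. So Greedy selects $d_1,\dots,d_q$ and then at least one more column.

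To remove ties, replace $d_j$ by $e_j+\tau_je_0$, with $\tau_1>\dots>\tau_q$ close to $2\delta$. The ratio of a remaining $d_j$ is proportional to $\tau_j^2/(1+\tau_j^2\rho^2)$, where $\rho$ is the norm of the current residual, and this increases with $\tau_j$. The strict inequalities above persist. All sets of $q+2$ columns remain bases, so the matrix stays indecomposable and $\mu$ varies continuously. ■

## 5. Conclusion

The least squared coherence of an indecomposable matrix of rank $r$ is $\Theta(r)$, and the least value of $\bar\chi$ on $n$ columns is exactly $\sqrt n$. A guarantee that improves on the rank of such a matrix by more than a constant must therefore depend on $\mu(A)$ less than quadratically, or use a different parameter. For Greedy with general targets, Corollary 3.4 excludes the first option.

The best constant in Theorem 1.1 lies between $1/8$ and $1/2$, and we have not determined it. The proof of Theorem 1.2 works in a space of exponential dimension, and we do not know whether the basis it guarantees can be found in polynomial time.
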